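# Weight Sharing Preserved by Training Comes from a Group: A Mean-Field Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data is symmetric, unconstrained training of a neural network preserves the weight sharing of the corresponding Equivariant Architecture (**EA**). We prove a converse that presupposes no group. Consider a multi-layer network with enough channels, an analytic activation and a nonlinear scalar head, trained on bounded inputs that have a density. If a single non-stationary Mean-Field (**MF**) run with full-dimensional initialization respects a non-degenerate weight-sharing pattern for a positive time, then that pattern is exactly the **EA** of a finite group. An analogous statement holds for finite ensembles and for one network. We also characterize the data for which this happens. It must be a *design* for the group, which for convolutional networks means that it is exactly symmetric. This classifies all preserved linear subspaces that contain a given seed architecture, such as DeepSets. As an application, we determine the output of a seeded version of the architecture-discovery heuristic of Maass and Fontbona. It returns the **EA** of the largest group of seed automorphisms for which the data is a design. This is the true **EA** for generic labels, but not always. With a linear head, or with discrete inputs, the converse fails.

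## 1 Introduction

Convolutional networks, DeepSets and their relatives are obtained by choosing a group and tying the weights along its orbits. Many other ways of tying weights are in use, including local filters and graph convolutions. The usual argument in favour of group convolutions begins by requiring equivariance [8, 13]. It is natural to ask whether training singles them out on its own, and whether it can therefore find the right one for a task.

One direction is understood. Nordenfors, Ohlsson and Flinth [12] showed that the space of equivariant parameters is invariant under augmented gradient flow. Maass and Fontbona [10, Theorem 5] showed that, for symmetric data, the freely trained **MF** dynamics also preserves it. They observed numerically that training escapes from smaller subspaces, and proposed to discover **EA**s by enlarging a subspace until no escape occurs [10, Section 4.2]. They left open both a guarantee for this heuristic and the identification of the underlying symmetry. Both questions call for a converse, since the heuristic stops at *any* preserved subspace. In network dynamics such converses are often false, because of "exotic" invariant subspaces that no group explains [3].

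The closest converses we know concern other questions. Zhao, Luo and Zhang [19] prove, for generic two-layer networks, that manifolds invariant for *all* datasets come from symmetries of the architecture. Marchetti et al. [11] and Shahverdi et al. [14] deduce structure in the weights from the equivariance of the network function under a *given* group. Galley, Shahverdi and Flinth [5] ask when a given data symmetry creates conserved quantities. Here the data distribution is fixed, the depth is arbitrary, and the group has to be constructed. We are not aware of an earlier classification in this setting. For other approaches to symmetry discovery, see [15, 16].

Section 2 introduces the models. Section 3 states the classification of preserved patterns and subspaces, and shows that it fails without either of two key hypotheses. Section 4 applies it to architecture discovery. All proofs, and a discussion of limitations, are in the Supplementary Material (SuppMat).

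## 2 Preliminaries

### 2.1 Supervised learning with multi-layer units

We use the generalized shallow models of [10], with multi-layer perceptrons as units. For $x\in\mathbb R^d$, put $\tilde x=(x,1)$. We write $\mathbf 1$ for an all-ones vector and $J$ for an all-ones matrix.

Fix $L\ge1$. Each layer $l\in\{1,\dots,L\}$ has $c$ channels of $n_l$ neurons. Layer $L+1$, the *head*, is a single neuron. Set $n_0=d+1$ and $n_{L+1}=1$. With $p,q$ indexing channels, the unit is

$$u^{1,p}=W^{1,p}\tilde x,\qquad u^{l,p}=\sum_q W^{l,pq}\sigma(u^{l-1,q})+b^{l,p}\quad(2\le l\le L+1),\qquad \sigma_*(x,z)=a\,\sigma(u^{L+1}).$$

The activation $\sigma$ acts entrywise. The parameter $z\in\mathcal Z$ consists of $a\in\mathbb R$ and the *blocks* $W^{1,p}$, $W^{l,pq}$, $b^{l,p}$. The last column of $W^{1,p}$ is the first-layer bias.

For a compactly supported law $\mu$ on $\mathcal Z$ and data $(X,Y)\sim\pi$, let

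$$\Phi_\mu=\int\sigma_*(\cdot,z)\,d\mu(z),\qquad R(\mu)=\mathbb E_\pi\,\ell(\Phi_\mu(X),Y),\qquad f_*=\mathbb E_\pi[Y\mid X=\cdot\,].$$

The following is in force unless stated otherwise.

**Assumption 1.**

1. $(X,Y)$ is bounded, and the law $\pi_{\mathcal X}$ of $X$ has a density.
2. $\sigma$ is real analytic on $\mathbb R$, and $\sigma^2$ is not a polynomial.
3. On the range of the labels, $\ell(\hat y,y)=\Lambda(\hat y)-\hat y y+\ell_0(y)\ge0$, where $\Lambda$ is analytic, $\Lambda''>0$, and $\ell_0$ is bounded.
4. $c\ge 2d+3$.

This covers the sigmoid, tanh, softplus and GELU activations, and the quadratic and logistic losses.

### 2.2 Wasserstein gradient flow and preserved subspaces

The intrinsic derivative of the risk is

$$D_\mu R(\mu,z)=\int\nabla_z\sigma_*(x,z)\,r_\mu(x)\,d\pi_{\mathcal X}(x),\qquad r_\mu=\Lambda'(\Phi_\mu)-f_*. \tag{1}$$

The Wasserstein Gradient Flow (**WGF**) from a compactly supported $\mu_0$ is $\mu_t=\varphi_t\#\mu_0$, where $\varphi_0(z)=z$ and $\dot\varphi_t(z)=-D_\mu R(\mu_t,\varphi_t(z))$. This is a locally Lipschitz equation in $C(\operatorname{supp}\mu_0;\mathcal Z)$, so it has a unique maximal solution. Along it,

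$$\tfrac{d}{dt}R(\mu_t)=-\int|D_\mu R(\mu_t,z)|^2\,d\mu_t(z). \tag{2}$$

For the empirical measure $\nu^N_\theta$ of $\theta\in\mathcal Z^N$, this is the *$N$-particle flow* $\dot\theta=-N\nabla_\theta R(\nu_\theta^N)$. It exists for all times because $R\ge0$. The case $N=1$ is ordinary gradient flow for one network. Training is always *free*, meaning that every parameter is updated.

**Definition 1.** A linear subspace $E\subseteq\mathcal Z$ is **preserved** if every **WGF** started from a compactly supported law on $E$ stays in the set $\mathcal P(E)$ of laws on $E$.

### 2.3 Weight-sharing patterns and equivariant architectures

**Definition 2.** A **pattern** $\mathbf W$ is a product of linear subspaces $\mathcal W_l\subseteq\mathbb R^{n_l\times n_{l-1}}$ ($1\le l\le L+1$) and $\mathcal B_l\subseteq\mathbb R^{n_l}$ ($2\le l\le L+1$). The space $E(\mathbf W)\subseteq\mathcal Z$ consists of the parameters whose blocks all lie in the corresponding subspaces, with $a$ free. The pattern is **reduced** if:

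- **(P1)** Constant biases are allowed: $(0\,|\,\mathbf 1)\in\mathcal W_1$ and $\mathbf 1\in\mathcal B_l$.
- **(P2)** The whole input is read: $\bigcap_{W\in\mathcal W_1}\ker W=\{0\}$.
- **(P3)** No two neurons are forced to be clones: for $i\ne i'$ in layer $l$, some element of $\mathcal W_l$ or $\mathcal B_l$ has different rows $i$ and $i'$.

The pattern **pools** if $J\in\mathcal W_l$ for all $l\ge2$.

These properties pass to larger patterns, and none of them involves a group.

Let $\Gamma$ be the group of tuples $g=(g_0,\dots,g_{L+1})$, where $g_0\in GL_{d+1}(\mathbb R)$ preserves the last coordinate and $g_l$ is an $n_l\times n_l$ permutation matrix for $l\ge1$. It acts affinely on inputs by $\widetilde{gx}=g_0\tilde x$. It acts on blocks by $W\mapsto g_lWg_{l-1}^{-1}$ and $b\mapsto g_lb$.

For $H\le\Gamma$, the fixed blocks form spaces $\mathcal W_l^H$ and $\mathcal B_l^H$. The fixed parameters form the **equivariant architecture** $\mathcal E^H\subseteq\mathcal Z$. Laws on $\mathcal E^H$ are the strongly invariant laws of [10].

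Conversely, $\operatorname{Aut}(\mathbf W)$ denotes the subgroup of $\Gamma$ that fixes every element of $\mathbf W$. It is finite for a reduced pattern, because $g_1$ determines $g_0$ by (P2).

**Example 1.** Take $n_l=d$ for $1\le l\le L$, constant biases, and $\mathcal W_{L+1}=\mathbb R\mathbf 1^T$. Let all the $d\times d$ weight matrices range over a space $\mathcal C$ containing $I$. This pattern is reduced. Its automorphisms are the permutations commuting with $\mathcal C$, acting in the same way on the input and on each of these layers. The choice $\mathcal C=\operatorname{span}(I,J)$ is **DeepSets** [18], with group $S_d$.

## 3 Weight sharing under free training: main results

### 3.1 A weaker notion of symmetry for data distributions

Let $H\le\Gamma$ be finite. A locally bounded Borel function $F$ on $\mathbb R^d$ with values in $\mathbb R^{n_l\times n_{l-1}}$ is *equivariant* if $F(gx)=g_lF(x)g_{l-1}^{-1}$ for all $g\in H$. One with values in $\mathbb R^{n_l}$ is equivariant if $F(gx)=g_lF(x)$.

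**Definition 3.** A compactly supported finite signed measure $m$ is an **$H$-design** if:

- **(D1)** $\int F\,dm\in\mathcal W_l^H$ for every $l\ge2$ and every equivariant $F:\mathbb R^d\to\mathbb R^{n_l\times n_{l-1}}$;
- **(D2)** $\int F\tilde x^T dm\in\mathcal W_1^H$ for every equivariant $F:\mathbb R^d\to\mathbb R^{n_1}$.

The data $\pi$ is an $H$-design if $\pi_{\mathcal X}$ and $f_*\pi_{\mathcal X}$ both are. It is **$H$-symmetric** if $H$ acts on inputs by linear isometries that preserve $\pi_{\mathcal X}$ and, $\pi_{\mathcal X}$-a.e., $f_*$.

A *connection* is a pair $e=(i,j)\in[n_l]\times[n_{l-1}]$ with $l\ge2$. Equivariance reads $F_{ge}(gx)=F_e(x)$, so $F_e$ can be any function invariant under the stabilizer $H_e$. Hence (D1) is equivalent to

$$\int f\circ g\,dm=\int f\,dm\quad\text{for all }g\in H,\text{ all connections }e\text{ and all }H_e\text{-invariant }f. \tag{3}$$

In words, no single connection can detect that $m$ is not invariant. We call $e$ **free** for $H$ if $H_e$ is trivial.

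**Proposition 1.** *$H$-symmetric data is an $H$-design. If $\pi$ is an $H$-design, then $\mathcal E^H$ is preserved.*

For symmetric data, this is the mechanism of [10, 12].

### 3.2 Preserved patterns and their groups

Our main result says that there is no other mechanism, and that one training run is enough to decide.

**Theorem 1 (Preserved patterns are equivariant architectures).** *Let $\mathbf W$ be a reduced pattern, $E=E(\mathbf W)$ and $H=\operatorname{Aut}(\mathbf W)$. The following are equivalent.*

- **(a)** *Some **WGF**, whose initial law is supported on a compact subset of $E$ with non-empty interior in $E$, stays in $\mathcal P(E)$ during an interval $[0,T]$ on which it is not constant.*
- **(b)** *For some $N\ge1$, the $N$-particle flow stays in $E^N$ for a positive time, from a set of initial conditions of positive Lebesgue measure in $E^N$.*
- **(c)** *$E$ is preserved.*
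- **(d)** *$E=\mathcal E^H$, and $\pi$ is an $H$-design.*

The proof first recovers $H$ from the pairs of inputs that the pattern cannot tell apart. It then uses spare channels to extract from the gradient the integral of any equivariant function.

For convolutional architectures, it follows that the symmetry assumed in [10] is necessary. This concerns $\pi_{\mathcal X}$ and $f_*$, which are all that (1) depends on.

**Corollary 1 (Exact converse).** *In Theorem 1, suppose that $H$ has a free connection. Then $E$ is preserved if and only if $E=\mathcal E^H$ and $\pi$ is $H$-symmetric.*

**Example 2.** Consider three choices of $\mathcal C$ in Example 1.

- For all convolutions on the torus $\mathbb Z_k^2$, $H$ is the translation group and every connection is free. The pattern is preserved exactly when $\pi_{\mathcal X}$ and $f_*$ are translation invariant.
- For convolutions with $3\times3$ filters and $k>3$, the group is the same but $E\ne\mathcal E^H$. No data satisfying Assumption 1 preserves this pattern.
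- For $\mathcal C=\operatorname{span}(I,A,J)$, with $A$ the adjacency matrix of a graph, some data preserves the pattern if and only if $\operatorname{Aut}(A)$ is transitive on vertices, on ordered edges and on ordered non-edges.

### 3.3 Arbitrary subspaces of parameters

A general subspace may tie different layers together, or treat channels unequally. Above any seed architecture, training rules this out too.

**Theorem 2 (Classification above a seed).** *Let $\mathbf W_0$ be a reduced pattern that pools, and let $K=\operatorname{Aut}(\mathbf W_0)$. For any linear subspace $E\supseteq E(\mathbf W_0)$, the following are equivalent.*

1. *$E$ is preserved.*
2. *$E^N$ is invariant under the $N$-particle flow for some $N\ge2$.*
3. *$E=\mathcal E^H$ for a subgroup $H\le K$ for which $\pi$ is a design.*

*Among the subgroups of $K$ for which $\pi$ is a design, one contains all the others. We denote it by $G^\sharp$. It is the pointwise stabilizer of $\mathcal E^{G^\sharp}$ in $\Gamma$.*

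In particular, every preserved subspace containing DeepSets is the **EA** of a permutation group.

### 3.4 Preserved patterns without a group

A *coherent algebra* is a space $\mathcal C\subseteq\mathbb R^{d\times d}$ that contains $I$ and $J$ and is closed under matrix product, entrywise product and transposition. The Weisfeiler–Leman algorithm [17] computes the smallest one containing a given matrix. Let $\mathbf W_{\mathcal C}$ be the pattern with $n_l=d$ for $1\le l\le L$, square weight matrices in $\mathcal C$, biases in $\mathcal C\mathbf 1$, head weights in $\mathbf 1^T\mathcal C$ and a free head bias.

**Proposition 2 (The nonlinear head and the density are both needed).** *For any coherent algebra $\mathcal C$ and the quadratic loss, $E(\mathbf W_{\mathcal C})$ is preserved in each of the following cases.*

1. *$L=1$ and the head is linear, that is, $\sigma_*=a\,u^{L+1}$. The input $X$ is uniform on the unit ball, and $Y=X^TAX$ for a symmetric $A\in\mathcal C$.*
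2. *$L$ is arbitrary and the head is nonlinear, but $X$ is uniform on the standard basis of $\mathbb R^d$, and $Y$ is constant.*

For a strongly regular graph, $\operatorname{span}(I,A,J)$ is coherent. The Shrikhande graph is strongly regular, with $192$ automorphisms and $144$ ordered non-edges [4]. As $144\nmid192$, its pattern is preserved in both cases without being an **EA**. A related confinement of gradient descent by colour refinement appears in [6].

## 4 Guarantees for the architecture-discovery heuristic

### 4.1 What the heuristic returns

Fix a seed $\mathbf W_0$ as in Theorem 2, an integer $N\ge2$ and a threshold $\delta\ge0$. Put $E_0=E(\mathbf W_0)$, and write $P_E$ for the orthogonal projection onto $E$. For $j=0,1,\dots$, with fresh randomness in each round:

1. Initialize $\theta_i(0)=P_{E_j}\zeta_i$, with $\zeta_1,\dots,\zeta_N$ independent standard Gaussians.
2. Train freely for an independent time $T$, uniform on $[0,1]$. Set $v_j=\theta_1(T)-P_{E_j}\theta_1(T)$.
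3. If $|v_j|\le\delta$, return $E_j$. Otherwise put $E_{j+1}=E_j\oplus\mathbb Rv_j$.

This is the scheme of [10, Section 4.2], randomized and with two changes. We follow one particle instead of averaging, which avoids cancellations. We also start from a seed instead of $\{0\}$. This is unavoidable for multi-layer units, since from $\{0\}$ the neurons of each layer remain clones forever.

**Theorem 3 (Output of the heuristic).**

1. *With the population risk and $\delta=0$, the heuristic almost surely returns $\mathcal E^{G^\sharp}$, after at most $\dim\mathcal Z$ enlargements.*
2. *With the empirical risk of $M$ i.i.d. samples and $\delta=M^{-1/4}$, its output $\widehat E$ satisfies $\|P_{\widehat E}-P_{\mathcal E^{G^\sharp}}\|=O_{\mathbb P}(M^{-1/2})$.*

### 4.2 When the discovered group is the true one

Suppose that $K$ acts on inputs by linear isometries. Let $G$ be the largest subgroup of $K$ for which $\pi$ is symmetric. Proposition 1 gives $G\le G^\sharp$, so the only possible error is to report too much symmetry.

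**Theorem 4 (Recovery of the symmetry group).**

1. *If $G^\sharp$ has a free connection, then $G^\sharp=G$. In particular, this holds for all data if $K$ has a free connection.*
2. *Fix $G_0\le K$ and a $G_0$-invariant $\pi_{\mathcal X}$. Then $\mathcal E^{G^\sharp}=\mathcal E^{G_0}$ for all $G_0$-invariant $f_*\in L^\infty(\pi_{\mathcal X})$ outside a finite union of proper closed subspaces of the space of such functions.*

*For the DeepSets seed, the following also hold.*

3. *Let $L\ge2$. Suppose that $X$ has density proportional to $\exp\sum_{i,j}V_{ij}(x_i,x_j)$ on $[-1,1]^d$, and that $f_*=\sum_{i,j}f_{ij}(x_i,x_j)$, with bounded Borel $V_{ij}$ and $f_{ij}$. Then $G^\sharp=G$.*
4. *If $X$ is uniform on the unit ball and $f_*=x^TAx$ with $A$ symmetric, then $G^\sharp=G=\operatorname{Aut}(A)$.*
5. *If $d\ge5$, $X$ is uniform on $[-1,1]^d$ and $f_*=\sum_ix_i+\prod_{i<j\le4}(x_i-x_j)$, then $G=A_4\times S_{d-4}$ but $G^\sharp=S_d$.*

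**Remark.** The hypothesis of item 1 can be checked from the output alone. For instance, suppose that the heuristic, started from DeepSets, returns the convolutional pattern of Example 2. Then the data is translation invariant and has no other permutation symmetry. Item 5 shows that some hypothesis is needed: there the heuristic stops at DeepSets, which cannot approximate $f_*$.

**Remark.** Item 4 and Proposition 2 give a depth separation on the same data. With a linear head, the heuristic never gets beyond the Weisfeiler–Leman algebra of $A$. One more nonlinear neuron makes it return the exact orbits of $\operatorname{Aut}(A)$.

## 5 Conclusion

For the networks studied here, equivariant architectures have a purely dynamical description: they are the only reduced weight-sharing patterns that free training can preserve. The property of the data behind this is the design condition, which coincides with symmetry for convolutional networks. This turns the heuristic of [10] into a consistent estimator of a well-defined architecture.

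Three questions remain: how small the escape velocity can be, whether a constant number of channels suffices, and what happens for equivariant outputs.

## References

[1] R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.

[2] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.

[3] F. Antoneli, I. Stewart. Symmetry and synchrony in coupled cell networks 1: fixed-point spaces. *Int. J. Bifurcation and Chaos* 16, 2006.

[4] A. E. Brouwer, A. M. Cohen, A. Neumaier. *Distance-Regular Graphs*. Springer, 1989.

[5] J. Galley, V. Shahverdi, A. Flinth. Conservation laws from data symmetry in neural networks. arXiv:2606.10913.

[6] N. Karalias, S. Peltonen, N. Kostin, S. Jegelka. On the fundamentals of gradient-based SAT solvers. arXiv:2612.02804.

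[7] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[8] R. Kondor, S. Trivedi. On the generalization of equivariance and convolution in neural networks to the action of compact groups. ICML, 2018.

[9] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

[10] J. Maass Martínez, J. Fontbona. Symmetries in overparametrized neural networks: a mean-field view. NeurIPS, 2024. arXiv:2405.19995.

[11] G. L. Marchetti, C. Hillar, D. Kragic, S. Sanborn. Harmonics of learning: universal Fourier features emerge in invariant networks. COLT, 2024.

[12] O. Nordenfors, F. Ohlsson, A. Flinth. Optimization dynamics of equivariant and augmented neural networks. arXiv:2303.13458.

[13] S. Ravanbakhsh, J. Schneider, B. Póczos. Equivariance through parameter-sharing. ICML, 2017.

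[14] V. Shahverdi, G. L. Marchetti, G. Bökman, K. Kohn. Identifiable equivariant networks are layerwise equivariant. arXiv:2601.21645.

[15] A. Soleymani, B. Tahmasebi, P. Jaillet, S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031.

[16] R. Wang, E. Hofgard, H. Gao, R. Walters, T. Smidt. Discovering symmetry breaking in physical systems with relaxed group convolution. ICML, 2024.

[17] B. Weisfeiler, A. Leman. The reduction of a graph to canonical form and the algebra which appears therein. *Nauchno-Tekhnicheskaya Informatsiya*, Ser. 2, no. 9, 1968.

[18] M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, A. Smola. Deep Sets. NeurIPS, 2017.

[19] J. Zhao, T. Luo, Y. Zhang. Architecture induces structural invariant manifolds of neural network training dynamics. arXiv:2510.09564.

---

# Supplementary Material

## A Scope and conventions

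### A.1 Limitations

The results concern exact invariance under gradient flow, without noise or regularization. They do not say that a preserved subspace is stable or attracting. Theorem 3 gives no complexity bound, and its constants depend on $\pi$. By Theorem 4(4), the exact output determines the automorphism orbits of an arbitrary graph.

We do not treat ReLU, unbounded inputs or equivariant outputs. In particular, the single-layer unit used in the experiments of [10] is not covered. Subspaces are classified only when they are given by a reduced pattern or contain a seed.

### A.2 Standard tools

**(T1)** A non-zero analytic function on $\mathbb R^k$ has a null zero set. Integrating an analytic function against a compactly supported measure in some of its variables gives an analytic function of the others.

**(T2)** Let $\rho$ be analytic and not a polynomial. Differentiating $\rho(\alpha\cdot s+\beta)$ in $\alpha$ at $\alpha=0$, for a suitable $\beta$, gives a non-zero multiple of any prescribed monomial in $s$. This is the device of [9].

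**(T3)** A vector space of bounded functions on a compact box that contains the polynomials, and is closed under bounded pointwise limits, contains all bounded Borel functions.

**(T4)** An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse [7, Section 15].

## B Inputs that a pattern cannot tell apart

In SuppMat-B and C, $\mathbf W$ is a reduced pattern, $E=E(\mathbf W)$ and $H=\operatorname{Aut}(\mathbf W)$.

Each $w\in\mathbf W$ defines a one-channel network, with pre-activations $u^l(x;w)$. By (P1), we can replace $u^l$ by $tu^l+\beta\mathbf 1$ without leaving $\mathbf W$ or changing the lower layers. The **type** of neuron $i$ of layer $l$ at input $x$ is the analytic function

$$\tau_i^l(x):\ w\in\mathbf W\longmapsto u_i^l(x;w).$$

We write $\tau(x)$ for the type of the head.

**Lemma 1.** *Let $l\ge2$ and $\tau^l_i(x)=\tau^l_{i'}(x')$. Then, for all $b\in\mathcal B_l$ and $W\in\mathcal W_l$,*

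$$b_i=b_{i'},\qquad \sum_jW_{ij}\,\delta_{\tau_j^{l-1}(x)}=\sum_jW_{i'j}\,\delta_{\tau_j^{l-1}(x')}. \tag{4}$$

*Consequently, $\tau(x)=\tau(x')$ implies $\sigma_*(x,z)=\sigma_*(x',z)$ for all $z\in E$.*

*Proof.* Zero weights in layer $l$ give $b_i=b_{i'}$. By (T1), choose $w$ at which the distinct types appearing in (4) take distinct values. Let $s_j$ and $s_j'$ be the values of $\tau_j^{l-1}(x)$ and $\tau_j^{l-1}(x')$ at $w$. Rescale layer $l-1$, and use weights $W$ and zero bias in layer $l$. This gives

$$\sum_jW_{ij}\sigma(ts_j+\beta)=\sum_jW_{i'j}\sigma(ts'_j+\beta)\qquad\text{for all }t,\beta.$$

By (T2), the finitely supported measures $\sum_jW_{ij}\delta_{s_j}$ and $\sum_jW_{i'j}\delta_{s'_j}$ have the same moments. They are therefore equal, which is (4).

Now fix $z\in E$. In every channel $p$, the pre-activation $u_i^{l,p}(x;z)$ depends on $(x,i)$ only through $\tau_i^l(x)$. This is clear for $l=1$, and (4) is the induction step. Take $l=L+1$. ∎

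**Lemma 2.**

1. *There is $w_\circ\in\mathbf W$ such that, writing $\xi^l(x)=u^l(x;w_\circ)$, the entries of each $\xi^l(x)$ are pairwise distinct for almost every $x$, and $\xi^{L+1}=0$.*
2. *There are $w_1,\dots,w_{2d+1}\in\mathbf W$ such that $S(x)=(u^{L+1}(x;w_k))_{k\le 2d+1}$ satisfies $S(x)=S(x')\iff\tau(x)=\tau(x')$.*

The second part is an instance of the finite witness theorem of [2]. We include the argument.

*Proof.* (1) We show by induction that the neurons of each layer are distinct functions of $(x,w)$. For $l=1$ this is (P3). If it holds in layer $l-1$, then by (T1) the types $\tau_j^{l-1}(x)$ are distinct for some $x$. At this $x$, an equality $\tau_i^l(x)=\tau_{i'}^l(x)$ with $i\ne i'$ would contradict (P3), by (4).

By (T1), choose $(x_\circ,w_\circ)$ at which the neurons of each layer take distinct values, and set the head parameters of $w_\circ$ to zero. Then apply (T1) in the variable $x$.

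(2) Let $U\subseteq\mathbb R^{2d}$ be the open set of pairs with $\tau(x)\ne\tau(x')$. Suppose that the pairs in $U$ not separated by $w_1,\dots,w_k$ are covered by countably many connected analytic submanifolds of $U$, of dimension at most $2d-k$. This holds for $k=0$.

Pick one point on each submanifold. By (T1), almost every $w_{k+1}$ separates all these pairs. The function $u^{L+1}(x;w_{k+1})-u^{L+1}(x';w_{k+1})$ is then analytic and not identically zero on each submanifold. Its zero set there is covered by countably many analytic hypersurfaces. Indeed, in a chart, at each zero some partial derivative (possibly of order zero) vanishes and has non-zero gradient. So the dimension bound drops by one, and after $2d+1$ steps nothing is left. ∎

The values $\xi_i^l(x)$ will serve as names for the neurons, as random node identifiers do in graph networks [1]. The next lemma produces the group.

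**Lemma 3 (Fibres are orbits).** *Suppose that $\mathbf W$ pools. There is an $H$-invariant Borel set $\Omega\subseteq\mathbb R^d$ with null complement, on which $H$ acts freely, such that for $x\in\Omega$,*

$$S(x')=S(x)\iff x'\in Hx.$$

*On $\Omega$, every equivariant matrix-valued function of a layer $l\ge2$ has the form $F_{ij}=f(S,\xi_i^l,\xi_j^{l-1})$, and every equivariant vector-valued function has the form $F_i=f(S,\xi_i^l)$, with $f$ Borel.*

*Proof.* For each permutation matrix $P$ of size $n_1$, consider the linear space

$$V_P=\{y\in\mathbb R^{d+1}:\text{ there is }y'\text{ with }Wy'=PWy\text{ for all }W\in\mathcal W_1\}.$$

Let $\Omega_1$ be the set of $x$ such that each $\xi^l(x)$ has distinct entries and $\tilde x$ lies in none of those $V_P$ that are proper subspaces. Its complement is null. Put $\Omega=\bigcap_{g\in H}g\Omega_1$.

For $g\in H$ we have $u^l(gx;w)=g_lu^l(x;w)$, so $S$ is invariant. If $gx=x\in\Omega$, then each $g_l$ with $l\ge1$ fixes $\xi^l(x)$ and is thus the identity. Then $g_0=I$ by (P2), so the action is free.

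Now let $x\in\Omega$ and $S(x')=S(x)$. By downward induction, we construct permutations $g_l$ such that

$$\tau^l_{g_l(i)}(x')=\tau_i^l(x)\quad\text{for all }i.$$

For $l=L+1$, this is Lemma 2(2). Suppose that it holds for some $l\ge2$. By (4) with $W=J$, the types of layer $l-1$ form the same multiset at $x$ and at $x'$. They are distinct at $x$, so they are matched by a unique permutation $g_{l-1}$. Then (4) gives

$$W_{g_l(i),g_{l-1}(j)}=W_{ij},\qquad b_{g_l(i)}=b_i\qquad(W\in\mathcal W_l,\ b\in\mathcal B_l).$$

At $l=1$ we obtain $W\tilde x'=g_1W\tilde x$ for all $W\in\mathcal W_1$. Thus $\tilde x\in V_{g_1}$, which forces $V_{g_1}=\mathbb R^{d+1}$. By (P2), the vector $y'$ in the definition of $V_{g_1}$ is unique, so $y'=g_0y$ for a linear map $g_0$. It satisfies $Wg_0=g_1W$ for all $W\in\mathcal W_1$. It is injective by (P2), and taking $W=(0\,|\,\mathbf 1)$ shows that it preserves the last coordinate. Hence $g\in H$ and $x'=gx$.

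Finally, let $D\subseteq\Omega$ consist of the lexicographically smallest point of each orbit. The map $(x,i,j)\mapsto(S(x),\xi_i^l(x),\xi_j^{l-1}(x))$ is injective on $D\times[n_l]\times[n_{l-1}]$. By (T4), there is a Borel $f$ for which the required identity holds on $D$. Both sides are unchanged under $(x,i,j)\mapsto(gx,g_l(i),g_{l-1}(j))$, so it holds on $\Omega$. The vector case is identical. ∎

## C Probing the gradient

### C.1 Probes

Fix $1\le l\le L+1$, and suppose that $J\in\mathcal W_k$ for all $k>l$. Fix $\beta_0$ with $\sigma'(\beta_0)\ne0$. A *path* uses one channel per layer, each fed only by the previous one. A **probe** at layer $l$ is a parameter in $E$ built from two disjoint paths. Blocks that are not specified are zero.

- The *receiver* runs through layers $1,\dots,L$. It copies $w_\circ$ below layer $l$, and has pre-activation $t\xi^l+\beta\mathbf 1$ in layer $l$. In layers $l+1,\dots,L$ it has weights $\varepsilon J$ and biases $\beta_0\mathbf 1$. It feeds the head through $\varepsilon J$. If $l=L+1$, the receiver is just the head.
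- The *sender*, present if $l\ge2$, runs through layers $1,\dots,l-1$. It copies $w_\circ$, except that its last pre-activation is $t'\xi^{l-1}+\beta'\mathbf 1$. Its last channel has no outgoing weights.

Put $\gamma=\sigma'(t\xi^l+\beta\mathbf 1)$ if $l\le L$, and $\gamma=1$ if $l=L+1$. By the chain rule, the gradient of $u^{L+1}$ with respect to the receiver's pre-activation in layer $l$ is

$$\varepsilon^{L+1-l}\,(C_l+O(\varepsilon))\,\gamma,\qquad C_l=\prod_{k=l+1}^Ln_k\sigma'(\beta_0)\ne0.$$

Divide $\nabla_zu^{L+1}$ by $C_l\varepsilon^{L+1-l}$ and let $\varepsilon\to0$. Uniformly for bounded $x$, the following blocks of layer $l$ converge:

$$\begin{aligned}
\text{weights from sender to receiver }(l\ge2)&\ \longrightarrow\ \gamma\,\sigma(t'\xi^{l-1}+\beta'\mathbf 1)^T,\\
\text{bias of the receiver }(l\ge2)&\ \longrightarrow\ \gamma,\\
\text{weights of the receiver }(l=1)&\ \longrightarrow\ \gamma\,\tilde x^T.
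\end{aligned}\tag{5}$$

### C.2 Tangent measures

Call a signed measure $m=r\pi_{\mathcal X}$, with $r$ bounded, **tangent** if there is an analytic non-polynomial $\rho$ such that

$$\int\rho'(u^{L+1}(x;z))\,\nabla_zu^{L+1}(x;z)\,dm(x)\in E\qquad\text{for all }z\in E. \tag{6}$$

**Lemma 4.** *Let $m$ be tangent, and let $J\in\mathcal W_k$ for all $k>l$. For all bounded Borel $f$, if $l\ge2$ then*

$$\Big(\int f(S,\xi_i^l,\xi_j^{l-1})\,dm\Big)_{ij}\in\mathcal W_l,\qquad\Big(\int f(S,\xi_i^l)\,dm\Big)_i\in\mathcal B_l,$$

*and if $l=1$ then $\big(\int f(S,\xi_i^1)\,\tilde x_j\,dm\big)_{ij}\in\mathcal W_1$.*

*Proof.* Add to the probe $2d+1$ further disjoint paths that run $w_1,\dots,w_{2d+1}$. This is possible because $c\ge2d+3$. Scale their head weights and adjust the head bias so that

$$u^{L+1}=\alpha\cdot S+\beta''+O(\varepsilon),$$

with $\alpha$ and $\beta''$ arbitrary. The limits (5) are unaffected. For $l\ge2$, the first block in (5) and condition (6) give

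$$\int\rho'(\alpha\cdot S+\beta'')\,\gamma\,\sigma(t'\xi^{l-1}+\beta'\mathbf 1)^T\,dm\in\mathcal W_l.$$

Differentiate in $\alpha,t,t'$ at zero. By (T2), the first assertion holds for every monomial $f$; for $l=L+1$, recall that $\xi^{L+1}=0$. By (T3) and dominated convergence, it holds for all bounded Borel $f$. The other two blocks in (5) give the other two assertions in the same way. ∎

**Proposition 3 (Rigidity).** *Suppose that some tangent measure $\bar m$ satisfies $S\#\bar m\ne0$. Then $E=\mathcal E^H$, and every tangent measure is an $H$-design.*

*Proof.* Choose a bounded Borel $\kappa$ with $\int\kappa(S)\,d\bar m=1$. If $l\ge2$ and $J\in\mathcal W_k$ for all $k>l$, then Lemma 4 with $f=\kappa(S)$ gives $J\in\mathcal W_l$. By downward induction from $l=L+1$, the pattern pools. So Lemma 3 applies, and Lemma 4 applies to every layer.

Let $m$ be tangent and $F$ equivariant. Represent $F$ as in Lemma 3, truncating $f$ at a bound for $F$ on $\operatorname{supp}\pi_{\mathcal X}$. Since $m$ is concentrated on $\Omega$, Lemma 4 gives, according to the shape of $F$,

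$$\int F\,dm\in\mathcal W_l,\qquad\int F\,dm\in\mathcal B_l,\qquad\int F\tilde x^Tdm\in\mathcal W_1. \tag{7}$$

By the definition of $H$, we have $\mathcal W_l\subseteq\mathcal W_l^H$ and $\mathcal B_l\subseteq\mathcal B_l^H$. So $m$ is an $H$-design, and only the reverse inclusions remain.

For $l\ge2$ and $W\in\mathcal W_l^H$, the function $F=\kappa(S)W$ is equivariant and $\int F\,d\bar m=W$. Thus $W\in\mathcal W_l$ by (7). Biases are treated in the same way.

For $l=1$, suppose that $0\ne W\in\mathcal W_1^H$ is orthogonal to $\mathcal W_1$ for the Frobenius product. For $\eta>0$, the function $F=\kappa(S)\,W\tilde x/(|W\tilde x|^2+\eta)$ is equivariant. By (7),

$$0=\Big\langle W,\int F\tilde x^Td\bar m\Big\rangle=\int\kappa(S)\frac{|W\tilde x|^2}{|W\tilde x|^2+\eta}\,d\bar m.$$

As $W\tilde x\ne0$ almost everywhere, the right side tends to $1$ when $\eta\to0$. This is a contradiction. ∎

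## D Proofs of the main results

We repeatedly use two facts. Designs form a vector space, and they are stable under multiplication by locally bounded invariant functions.

### D.1 Proof of Proposition 1

Suppose that $m$ is invariant and that every $g_0$ is orthogonal. Let $B$ be one of the integrals in (D1) or (D2). The change of variables $x\mapsto gx$ gives $B=g_lBg_{l-1}^T=g_lBg_{l-1}^{-1}$. This proves the first claim.

For the second, let $z\in\mathcal E^H$ and $\Delta^{l,p}=\partial\sigma_*/\partial u^{l,p}$. The pre-activations are equivariant by forward induction. The $\Delta^{l,p}$ are equivariant by backward induction, since

$$\Delta^{l-1,q}=\sigma'(u^{l-1,q})\odot\sum_p(W^{l,pq})^T\Delta^{l,p},$$

where $\odot$ is the entrywise product. The blocks of $\nabla_z\sigma_*$ are $\Delta^{l,p}\sigma(u^{l-1,q})^T$, $\Delta^{l,p}$ and $\Delta^{1,p}\tilde x^T$.

If $\mu\in\mathcal P(\mathcal E^H)$, then $\Phi_\mu$ is invariant, so $r_\mu\pi_{\mathcal X}$ is a design. Conditions (D1) and (D2) place the weight blocks of (1) in $\mathcal W_l^H$. For the biases of a layer $l\le L$, apply (D1) in layer $l+1$ to $\mathbf 1(\Delta^{l,p})^T$.

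Thus $D_\mu R(\mu,z)\in\mathcal E^H$. The flow can therefore be solved within $\mathcal E^H$, and uniqueness concludes. ∎

### D.2 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The implication (d)⇒(c) is Proposition 1, and (c)⇒(b) is clear.

**(c)⇒(a).** Set all blocks of $z$ to zero, except for a head bias $\beta$ with $\sigma(\beta)\ne0$. Then $R(\delta_z)$ is strictly convex in $a$, so $D_\mu R(\delta_z,z)\ne0$ for some $a$. By continuity and (2), the flow from the uniform law on a small ball of $E$ around this $z$ is not constant.

**(a)⇒(d).** For $t\in[0,T]$, the map $\varphi_t$ sends $\operatorname{supp}\mu_0$ onto $\operatorname{supp}\mu_t\subseteq E$. Differentiating in $t$ shows that $D_\mu R(\mu_t,z)\in E$ for $z\in\operatorname{supp}\mu_t$.

The map $\varphi_t$ is continuous, and it is injective by uniqueness for ordinary differential equations. By invariance of domain, $\operatorname{supp}\mu_t$ has non-empty interior in $E$. By analyticity, $D_\mu R(\mu_t,z)\in E$ for all $z\in E$. Taking $a=1$ shows that $m_t=r_{\mu_t}\pi_{\mathcal X}$ satisfies (6) with $\rho=\sigma$.

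The difference $m_T-m_0=\chi\pi_{\mathcal X}$ is therefore tangent, where $\chi=\Lambda'(\Phi_{\mu_T})-\Lambda'(\Phi_{\mu_0})$. By (2), $R(\mu_T)<R(\mu_0)$. So $\chi$ is a non-zero analytic function, and $\chi\ne0$ almost everywhere.

By Lemmas 1 and 2, $\chi$ is constant on the fibres of $S$. On the compact set $\operatorname{supp}\pi_{\mathcal X}$, it is thus a continuous function of $S$. Since $\int\chi^2d\pi_{\mathcal X}>0$, we get $S\#(\chi\pi_{\mathcal X})\ne0$.

By Proposition 3, $E=\mathcal E^H$, and $\chi\pi_{\mathcal X}$ and $m_0$ are designs. Multiply the former by the invariant function $\chi/(\chi^2+\eta)$ and let $\eta\to0$. This shows that $\pi_{\mathcal X}$ is a design. Hence so is $f_*\pi_{\mathcal X}=\Lambda'(\Phi_{\mu_0})\pi_{\mathcal X}-m_0$.

**(b)⇒(d).** The component of the velocity normal to $E^N$ is analytic on $E^N$ and vanishes on a set of positive measure. So it vanishes on all of $E^N$. Take $\theta_2=\dots=\theta_N=0$, and let $u=u^{L+1}(x;\theta_1)$. Then

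$$a\int\sigma'(u)\,\nabla_zu\,\big[\Lambda'(a\sigma(u)/N)-f_*\big]\,d\pi_{\mathcal X}\in E\qquad\text{for all }a.$$

The coefficient of $a$ shows that $(\Lambda'(0)-f_*)\pi_{\mathcal X}$ is tangent, with $\rho=\sigma$. The coefficient of $a^2$ shows that $\pi_{\mathcal X}$ is tangent, with $\rho=\sigma^2$. Apply Proposition 3 with $\bar m=\pi_{\mathcal X}$. ∎

*Proof of Corollary 1.* By Theorem 1 and Proposition 1, it suffices to show that an $H$-design $\pi$ is $H$-symmetric. Applying (3) to a free connection shows that $\pi_{\mathcal X}$ and $f_*\pi_{\mathcal X}$ are invariant.

Let $\Sigma=\int\tilde x\tilde x^Td\pi_{\mathcal X}$, which is invertible because $\pi_{\mathcal X}$ has a density. For $W\in\mathcal W_1$, condition (D2) with $F=W\tilde x$ gives

$$W\Sigma g_0=g_1W\Sigma=Wg_0\Sigma.$$

So $\Sigma g_0=g_0\Sigma$, by (P2). Invariance gives $\Sigma=g_0\Sigma g_0^T=\Sigma g_0g_0^T$, so $g_0$ is orthogonal. As it preserves the last coordinate, it acts on $x$ by a linear isometry. ∎

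### D.3 Proof of Theorem 2

The implication (3)⇒(1) is Proposition 1, and (1)⇒(2) is clear. Assume (2). We will show that $E=E(\mathbf W)$ for a pattern $\mathbf W$. This pattern contains $\mathbf W_0$, so it is reduced and $\operatorname{Aut}(\mathbf W)\le K$. Theorem 1 then gives (3).

**Step 1: operators that preserve $E$.** Let $z,z'\in E$. Take as the first two particles $z$ and $z'$, with their output weights multiplied by $\eta$ and $\eta'$, and set the other particles to zero. This is allowed because the $a$-axis lies in $E$.

The normal velocity of the first particle vanishes. Divide it by $\eta$, let $\eta\to0$, and differentiate in $\eta'$ at $0$. This gives

$$\int\nabla_z\sigma_*(x,z)\,\sigma_*(x,z')\,d\pi_{\mathcal X}\in E.$$

Now differentiate in $z'$ along $v\in E$. For $F=\nabla_z\sigma_*(\cdot,z)$ and $F'=\nabla_z\sigma_*(\cdot,z')$, we find that the operator

$$T_{F,F'}:\ v\longmapsto\int F\,\langle F',v\rangle\,d\pi_{\mathcal X}$$

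maps $E$ into $E$.

Let $\mathcal Q$ be the set of orthogonal projections of $\mathcal Z$ that map $E$ into $E$. Let $\mathcal G$ be the smallest closed subspace of $L^2(\pi_{\mathcal X};\mathcal Z)$ that contains these gradients and is stable under $\mathcal Q$. Since $T_{QF,Q'F'}=QT_{F,F'}Q'$, every $T_{F,F'}$ with $F,F'\in\mathcal G$ preserves $E$. Erasing the coordinate $a$, or the constant component of a bias block, belongs to $\mathcal Q$, because those directions lie in $E$.

A *family* is the set of all weight blocks, or of all bias blocks, of one layer. A family *splits* if $E$ is stable under every map that copies one of its blocks to a position in the same family and sets everything else to zero. Erasing a family that splits belongs to $\mathcal Q$. If all families split, then $E=E(\mathbf W)$ for a pattern $\mathbf W$. We show that they do, using the probes of $\mathbf W_0$ with $a=1$ and head bias $\beta_0$.

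**Step 2: weights of a layer $l\ge2$.** Let the receiver use channel $p$ of layer $l$, and let the sender end in channel $q$. The only block of $\nabla_z\sigma_*$ that depends on $(t',\beta')$ is $W^{l,pq}$. Indeed, the sender feeds nothing, and no other channel of layer $l$ reaches the output.

Subtract the gradient at $(t',\beta')=(0,0)$, then use (5) and (T2). For all $k,k'\ge0$, the space $\mathcal G$ contains the function whose only non-zero block, in position $(p,q)$, has entries $(\xi_i^l)^k(\xi_j^{l-1})^{k'}$. For $k'=0$, choose $\beta'$ with $\sigma(\beta')\ne\sigma(0)$.

Hence, for every polynomial $h$, the following operator preserves $E$. It reads a block $B$ in any chosen position and writes, in any chosen position, the block with entries

$$\sum_{i',j'}B_{i'j'}\int h(\xi_i^l,\xi_j^{l-1},\xi_{i'}^l,\xi_{j'}^{l-1})\,d\pi_{\mathcal X}.$$

By (T3), we may take $h(s_1,s_2,s_3,s_4)$ to be the indicator of $\{s_1=s_3,\ s_2=s_4\}$. By Lemma 2(1), the written block is then $B$. So this family splits.

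**Step 3: the first layer.** Use a probe at layer $1$. The bias blocks of its gradient are multiples of $\mathbf 1$. Erase them, together with $a$ and the families of Step 2. By (5) and (T2), $\mathcal G$ contains the functions whose only non-zero block is $((\xi_i^1)^k\tilde x_j)_{ij}$, in any chosen channel.

As in Step 2, $E$ is stable under the maps $B\mapsto B\Sigma$ from any channel to any channel, where $\Sigma=\int\tilde x\tilde x^Td\pi_{\mathcal X}$. Composing them gives $B\mapsto B\Sigma^k$ for all $k\ge1$. As $\Sigma$ is invertible, $I$ is a linear combination of these powers. So this family splits.

**Step 4: biases.** Proceed upward from $l=2$ to $l=L$, using a probe at layer $l$. Erase $a$, all weights and the lower bias families. Erase also the higher biases, which are multiples of $\mathbf 1$. By (5) and (T2), $\mathcal G$ contains the functions whose only non-zero block is the bias $((\xi_i^l)^k)_i$, in any chosen channel. The argument of Step 2 applies. The head bias splits because its axis lies in $E$.

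**Step 5: the largest group.** The intersection of all preserved subspaces containing $E(\mathbf W_0)$ is preserved. By the above, it equals $\mathcal E^{G^\sharp}$, where $G^\sharp\le K$ is its pointwise stabilizer and $\pi$ is a $G^\sharp$-design. If $\pi$ is an $H$-design with $H\le K$, then $\mathcal E^H$ is one of the intersected subspaces. So $H$ fixes $\mathcal E^{G^\sharp}$ pointwise, and $H\le G^\sharp$. ∎

### D.4 Proof of Proposition 2

By polynomial interpolation, applying a function entrywise to finitely many matrices of $\mathcal C$ gives a matrix of $\mathcal C$. If $v\in\mathcal C\mathbf 1$, then $v\mathbf 1^T$ and $\operatorname{diag}(v)$ lie in $\mathcal C$. The diagonal of a matrix of $\mathcal C$ lies in $\mathcal C\mathbf 1$. It suffices to check that (1) lies in $E(\mathbf W_{\mathcal C})$ whenever $z$ and $\operatorname{supp}\mu$ do.

(1) We have $x^TAx=\frac14\big(|(A+I)x|^2-|(A-I)x|^2\big)$. So $r_\mu$ is a linear superposition of functions $r=v'^T\chi(W'x+b')$, with $\chi$ continuous, $W'\in\mathcal C$ and $v',b'\in\mathcal C\mathbf 1$. By linearity, we consider one such $r$.

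Take a channel with weights $W$, bias $b$ and head weights $v^T$. Write $w_i$ and $w_k'$ for the rows of $W$ and $W'$. For continuous $\psi$, put

$$\phi_{ik}(x)=\psi(w_i\cdot x+b_i)\,\chi(w'_k\cdot x+b'_k).$$

By orthogonal invariance of the law of $X$,

$$\mathbb E\,\phi_{ik}(X)=B^\psi_{ik},\qquad\mathbb E[\phi_{ik}(X)X]=P^\psi_{ik}w_i+Q^\psi_{ik}w'_k,$$

where the coefficients can be chosen as functions of $(|w_i|^2,|w'_k|^2,w_i\cdot w'_k,b_i,b'_k)$. These five arrays belong to $\mathcal C$, hence so do $B^\psi$, $P^\psi$ and $Q^\psi$. Up to the factor $a$, the gradients in $v$, $b$ and $W$ are

$$B^\sigma v',\qquad\operatorname{diag}(v)B^{\sigma'}v',\qquad\operatorname{diag}(v)\big[\operatorname{diag}(P^{\sigma'}v')\,W+Q^{\sigma'}\operatorname{diag}(v')\,W'\big].$$

They lie in $\mathcal C\mathbf 1$, $\mathcal C\mathbf 1$ and $\mathcal C$, respectively.

(2) For each channel, arrange its pre-activations at the $d$ basis vectors as the columns of a matrix. Do the same for the backpropagated vectors $\Delta^{l,p}$ of SuppMat-D.1. By forward and then backward induction, all these matrices lie in $\mathcal C$, and the vector $r$ of residuals lies in $\mathcal C\mathbf 1$.

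Each square weight gradient has the form $B\operatorname{diag}(r)B'^T$ with $B,B'\in\mathcal C$. Each bias gradient in layers $1,\dots,L$, and each transposed head weight gradient, has the form $Bv$ with $B\in\mathcal C$ and $v\in\mathcal C\mathbf 1$. ∎

### D.5 Proof of Theorem 3

(1) Since $\mathcal E^{G^\sharp}$ is preserved and contains $E_0$, induction gives $E_j\subseteq\mathcal E^{G^\sharp}$. Consider the velocity of the first particle normal to $E_j$, as an analytic function on $E_j^N$.

Suppose that it is not identically zero. Then it is almost surely non-zero at $\theta(0)$. The function $t\mapsto(I-P_{E_j})\theta_1(t)$ is then analytic and not identically zero. So $v_j\ne0$ almost surely, and the dimension grows by one.

Suppose that it is identically zero. By symmetry between the particles, $E_j^N$ is invariant, so $v_j=0$ and the heuristic stops. By Theorem 2, $E_j=\mathcal E^H$ for some $H\le G^\sharp$. Therefore $E_j=\mathcal E^{G^\sharp}$.

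(2) Let $R_M$ be the empirical risk, and view both risks as functions of $\theta$. For any ball $B\subseteq\mathcal Z^N$ and any integer $s$, boundedness and independence of the samples give $\mathbb E\|\nabla R_M-\nabla R\|^2_{H^s(B)}=O(1/M)$. By Sobolev embedding,

$$\sup_B|\nabla R_M-\nabla R|=O_{\mathbb P}(M^{-1/2}). \tag{8}$$

Run both versions with the same Gaussians and training times, and condition on these. Almost surely, the population run has finitely many rounds, each with a bounded trajectory.

Suppose that the two projections in round $j$ differ by $O_{\mathbb P}(M^{-1/2})$. Apply (8) and Grönwall's lemma up to the exit time from a ball whose interior contains the population trajectory. This shows that the escape vectors satisfy $|\widehat v_j-v_j|=O_{\mathbb P}(M^{-1/2})$.

If $v_j=0$, the empirical run stops with probability tending to one. If $v_j\ne0$, it continues with probability tending to one. In that case the new projections again differ by $O_{\mathbb P}(M^{-1/2})$, because $P_{E_{j+1}}=P_{E_j}+v_jv_j^T/|v_j|^2$. Induction proves the conditional statement, and dominated convergence removes the conditioning. ∎

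### D.6 Proof of Theorem 4

(1) Apply Corollary 1 to the pattern of $\mathcal E^{G^\sharp}$, whose automorphism group is $G^\sharp$. A connection that is free for $K$ is free for all its subgroups.

(2) We have $G_0\le G^\sharp$. Let $G_0\le H\le K$ with $\mathcal E^H\ne\mathcal E^{G_0}$. The $G_0$-invariant $f$ for which $f\pi_{\mathcal X}$ is an $H$-design form a closed subspace. As $K$ is finite, it suffices to show that this subspace is proper.

For some $l$, there is a non-zero $W\in\mathcal W_l^{G_0}$ orthogonal to $\mathcal W_l^H$. Indeed, a bias $b$ fixed by $G_0$ and not by $H$ yields a weight $\mathbf 1b^T$ with the same property in the next layer.

Take $\Omega$ from Lemma 3 for $\mathbf W_0$. Let $D\subseteq\Omega$ be a Borel fundamental domain for $H$ with $\pi_{\mathcal X}(D)>0$. Define an $H$-equivariant $F$, zero outside $\Omega$, and a function $f$ as follows:

- if $l\ge2$, put $F=W$ on $D$, and $f=\langle W,F\rangle$;
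- if $l=1$, put $F=W\tilde x$ on $D$, and $f=\langle W\tilde x,F\rangle$.

In both cases $f$ is $G_0$-invariant. For $m=f\pi_{\mathcal X}$, the inner product of $W$ with the integral in (D1) or (D2) equals $\int f^2d\pi_{\mathcal X}>0$. So $m$ is not an $H$-design.

(3) Let $g\in G^\sharp$. A function of $(x_i,x_j)$ is invariant under the stabilizer of the connection $(i,j)$ between layers $2$ and $1$. So (3) holds for all sums of such functions, which we call pairwise.

Let $p$ be the density of $X$. Since $\log p-\log(p\circ g)$ is pairwise on the cube,

$$\int_{[-1,1]^d}\big(\log p-\log(p\circ g)\big)\,(p-p\circ g)\,dx=0.$$

The integrand is non-negative, so $p=p\circ g$ almost everywhere. The function $f_*-f_*\circ g$ is also pairwise, so it has the same integral against $f_*\pi_{\mathcal X}$ and $(f_*\circ g)\pi_{\mathcal X}$. Its $L^2$ norm therefore vanishes, and $g\in G$.

(4) Clearly $\operatorname{Aut}(A)\le G$. The matrix $\int xx^Tf_*\,d\pi_{\mathcal X}$ is a positive multiple of $2A+\operatorname{tr}(A)I$. By (D2) with $F=x$, it commutes with $G^\sharp$. Hence $G^\sharp\le\operatorname{Aut}(A)$.

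(5) The polynomial $V=\prod_{i<j\le4}(x_i-x_j)$ has stabilizer $A_4\times S_{d-4}$, which gives $G$. The measures $\pi_{\mathcal X}$ and $(\sum_ix_i)\pi_{\mathcal X}$ are $S_d$-invariant, so they are $S_d$-designs.

For $H=S_d$, each entry of an integrand in (D1) or (D2) is invariant under all permutations fixing at most two prescribed coordinates. These include a transposition within $\{1,2,3,4\}$, which changes the sign of $V$. So every such integral against $V\pi_{\mathcal X}$ vanishes. Thus $\pi$ is an $S_d$-design, and $G^\sharp=S_d$. ∎
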